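# Nearly optimal quasiconvex lower bound functions from interval Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

From an enclosure of the Hessian of a function $f$ on a box $X\subseteq\mathbb R^n$, Jansson derived a quadratic lower bound function $Q$, together with sufficient conditions for its convexity or quasiconvexity. We use the same data, without conditions on signs or eigenvalues, to construct quasiconvex lower bound functions of nearly optimal error. For each fixed $\kappa>1$, our function lies below $Q$ by at most a tolerance $\varepsilon$ plus $O(\log n)$ times the least error of any quasiconvex lower bound function of $Q$ on the box dilated by $\kappa$. For rational data it is computed in time polynomial in the input length and $\log(1/\varepsilon)$. If $\kappa>\sqrt{\pi/2}$, a single pseudoconvex quadratic function with this property can be computed, and the constant $\sqrt{\pi/2}$ is optimal unless P = NP. The dilation can be avoided with a description whose size is polynomial in the reciprocal of a relative tolerance. For Lipschitz continuous Hessians and linearly convergent enclosures, we obtain convergence of order three for every quasiconvex $f$. Convex lower bound functions have order at most two wherever the Hessian has a negative eigenvalue.

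*AMS classification:* 90C26; 65G40; 90C22; 26B25

*Keywords:* Global optimization; Interval arithmetic; Quasiconvex function; Relaxation; Semidefinite programming

## 1. Introduction

A real function $\varphi$ on a convex set is *quasiconvex* if all its level sets $\{x:\varphi(x)\le t\}$ are convex. A differentiable function on an open convex set is *pseudoconvex* if

$$\varphi'(x)^{\mathrm T}(y-x)\ge 0\quad\Longrightarrow\quad\varphi(y)\ge\varphi(x).$$

Pseudoconvexity implies quasiconvexity. If a minimization problem has a pseudoconvex objective and differentiable quasiconvex inequality constraints, then each Kuhn–Tucker point solves it globally (see [5]). Such functions can therefore replace convex ones in the relaxations of a branch and bound method. We measure a lower bound function by its *error*, the largest distance from the function it bounds.

Jansson [11] constructed relaxations of this kind with interval arithmetic. His second order result [11, Theorem 5.1] turns a Hessian enclosure on a box $X$ into a quadratic function $Q\le f$. If $Q$ is convex, or is recognized as quasiconvex by the sign and eigenvalue conditions of [11, Theorem 5.2], it is used directly. Otherwise the theorem supplies a piecewise linear convex function below $Q$. The error of that function is not compared with the best possible one, and the ratio is unbounded already for $n=2$ (Example 6.1).

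The standard construction from an interval Hessian is the $\alpha$BB method of Adjiman et al. [1], which subtracts a separable quadratic term; see Skjäl and Westerlund [20] for refinements. Nohra et al. [17] use semidefinite programs to choose such terms when convexity is needed only on a given affine subspace. Khajavirad et al. [12] strengthen convex relaxations by means of subexpressions that are known to be convex transformable. No convex lower bound function is better than the convex envelope, and Bompadre and Mitsos [7] showed that schemes of convex and concave bounds have pointwise order at most two for nonlinear smooth functions. The recent cubic underestimator of Kumar and Bajaj [13] has order three, but it is nonconvex and is minimized by enumerating vertices.

On the quasiconvex side, quadratic functions are characterized by Schaible [19], and Hladík [10] gave sufficient interval tests for the pseudoconvexity of a given function. A theorem of Santana and Dey [18] implies that the level sets of the best quasiconvex lower bound function of $Q$ are second-order cone representable, but their representation can have exponential size. We know of no earlier polynomial time construction with a guarantee relative to that best function.

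The *major goal* of this paper is to add such a guarantee to Jansson's theorem, under its original hypotheses. Let $\delta_\kappa$ be the least error of a quasiconvex lower bound function of $Q$ on the box $X$ dilated by $\kappa$ about its midpoint.

(i) For each fixed $\kappa>1$ we compute in polynomial time a quasiconvex function $L\le Q$ on $X$ with error $O(\log n)\,\delta_\kappa+\varepsilon$. It is nowhere below Jansson's convex function, and it equals $Q$ whenever $Q$ is quasiconvex on $X$ (Theorem 5.2). A larger description gives a bound in terms of $\delta_1$ (Theorem 5.3).

(ii) For each fixed $\kappa>\sqrt{\pi/2}$ we compute in polynomial time a pseudoconvex quadratic function with the same type of bound (Theorem 6.2). For $1\le\kappa<\sqrt{\pi/2}$ this is NP-hard, whatever factor replaces $\log n$ (Theorem 7.1).

(iii) If $f''$ is Lipschitz continuous and its enclosures converge linearly, both functions converge with order three for every quasiconvex $f$ (Theorem 6.3).

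The logarithm comes from a rounding theorem of Nemirovski et al. [15]. The main new step is Theorem 4.1, which bounds the negative curvature of an augmented Hessian by $\delta_\kappa$ with constants independent of $n$.

Section 2 fixes the notation. Section 3 describes a family of lower bound functions, and Section 4 relates their errors to $\delta_\kappa$. The quasiconvex and pseudoconvex constructions follow in Sections 5 and 6. Section 7 contains the hardness results, and Section 8 some conclusions.

## 2. Notations

Inequalities and absolute values of vectors and matrices are understood entrywise. We write $A\succeq0$ if $A$ is positive semidefinite, and $\|\cdot\|$ for the Euclidean norm. Let $X=[\underline x,\overline x]$ have midpoint $c$ and radius vector $r>0$. We put

$$\kappa X:=[c-\kappa r,\,c+\kappa r],\qquad B:=[-1,1]^n,\qquad \rho:=2\ln(2n)>1 .$$

For $\sigma\in\{0,1\}^n$, the vertex $x(\sigma)$ has the components $\underline x_i+2\sigma_ir_i$.

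Our standing assumptions are those of [11, Theorem 5.1]: $f$ is twice continuously differentiable and $\underline H\le f''(x)\le\overline H$ on $X$. The two bounds are taken to be symmetric. Let $\underline H(\sigma)$ have the entry $\underline H_{ij}$ if $\sigma_i=\sigma_j$, and $\overline H_{ij}$ otherwise. Jansson's quadratic function is

$$Q(x):=f(x(\sigma))+f'(x(\sigma))^{\mathrm T}(x-x(\sigma))+\tfrac12(x-x(\sigma))^{\mathrm T}\underline H(\sigma)(x-x(\sigma)).$$

By Taylor's formula, $f(x)-Q(x)=\frac12\sum_{i,j}(f''(\xi)-\underline H(\sigma))_{ij}d_id_j$ with $d=x-x(\sigma)$ and some $\xi\in X$. Every term is nonnegative, and hence

$$0\le f-Q\le\omega:=2r^{\mathrm T}(\overline H-\underline H)r\quad\text{on }X.\tag{1}$$

In the proofs we use the normalized function

$$q(y):=Q(c+\operatorname{diag}(r)y)-Q(c)=g^{\mathrm T}y+\tfrac12y^{\mathrm T}Hy$$

and the numbers $G:=\sum_i|g_i|$ and $h:=\sum_{i,j}|H_{ij}|$.

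The convex function of [11, Theorem 5.1(c)] is denoted by $J$. It arises from $Q$ by replacing $n$ products of affine functions by bilinear envelopes, so $J\le Q$ on $X$. At the midpoint, each replacement loses the product of the radii of its two factors. Thus $Q(c)-J(c)=h/2$.

For a continuous function $\varphi$ on a box $K$, let

$$\delta(\varphi;K):=\inf\Big\{\sup_K(\varphi-\psi):\ \psi\le\varphi\text{ on }K,\ \psi\text{ quasiconvex on }K\Big\},$$

and let $\delta_\kappa:=\delta(Q;\kappa X)=\delta(q;\kappa B)$. The function $Q$ has the same value and gradient at $x(\sigma)$ as $f$, and it satisfies the same Hessian bounds. Any valid construction that uses only these data must therefore stay below $Q$ on $X$.

Shifting $\psi$ by a constant shows that

$$|\delta(\varphi_1;K)-\delta(\varphi_2;K)|\le\max_K(\varphi_1-\varphi_2)-\min_K(\varphi_1-\varphi_2).\tag{2}$$

In particular, $|\delta(f;X)-\delta_1|\le\omega$. If $z\pm v\in K$, the quasiconvexity of $\psi$ gives

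$$\delta(\varphi;K)\ge\varphi(z)-\max\{\varphi(z+v),\varphi(z-v)\}.\tag{3}$$

For $q$ this yields

$$-\tfrac12v^{\mathrm T}Hv\le\delta_\kappa\qquad\text{if } z\pm v\in\kappa B\text{ and }q'(z)^{\mathrm T}v=0.\tag{4}$$

All error estimates hold for real data. *Polynomial time* refers to rational data and a tolerance $0<\varepsilon<1$, and means polynomial in the input length and $\log(1/\varepsilon)$. In statements on running time, the parameters $\kappa$ and $\gamma$ are fixed rational numbers.

## 3. Lower bound functions from the augmented Hessian

Let $\lambda\ge0$, and let $D$ be a nonnegative diagonal matrix. We call the pair $(\lambda,D)$ *admissible* if

$$P:=H+D+\lambda gg^{\mathrm T}\succeq0 .$$

With such a pair we associate

$$p(y):=q(y)+\tfrac12y^{\mathrm T}Dy,\qquad s:=\tfrac12\operatorname{tr}D,\qquad T:=\frac1{2\lambda},$$

where $T=\infty$ for $\lambda=0$. Since

$$q(y)-(p(y)-s)=\tfrac12\sum_iD_{ii}(1-y_i^2),\tag{5}$$

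the function $p-s$ is a lower bound function of $q$ on $B$. It has error $s$ and is exact at all vertices. For $\lambda=0$ it is a convex function of $\alpha$BB type. For $\lambda>0$ we also define

$$\Gamma(y):=\lambda g^{\mathrm T}y+\sqrt{\lambda y^{\mathrm T}Py},\qquad V:=\max_B\Gamma .$$

Augmented Hessians and the conic structure of quasiconvex quadratic functions are classical [5,14,19]. We need the following form.

**Theorem 3.1.** *Let $(\lambda,D)$ be admissible with $\lambda>0$.*

(a) *If $\lambda G\le1$, then $\min\{p,T\}$ is quasiconvex on $B$.*

(b) *If $V<1$, then $p$ is pseudoconvex on an open convex set containing $B$.*

(c) *If $\gamma>0$ and $p<T$ on $\gamma B$, then $\gamma V<1$.*

**Proof.** All three assertions rest on the identity

$$1-2\lambda p(y)=(1-\lambda g^{\mathrm T}y)^2-\lambda y^{\mathrm T}Py.\tag{6}$$

(a) On $B$ we have $1-\lambda g^{\mathrm T}y\ge0$. For $t<T$, the inequality $p(y)\le t$ is therefore equivalent to the convex constraint

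$$\sqrt{\lambda y^{\mathrm T}Py+1-2\lambda t}\le1-\lambda g^{\mathrm T}y.\tag{7}$$

For $t\ge T$, the level set of $\min\{p,T\}$ is $B$.

(b) The set $\{\Gamma<1\}$ is open, convex, and contains $B$. By (6), the function $u:=\sqrt{1-2\lambda p}$ is positive and smooth there. It is concave, because for $t\ge0$ the condition $u(y)\ge t$ means $\sqrt{t^2+\lambda y^{\mathrm T}Py}\le1-\lambda g^{\mathrm T}y$. Now $p'=-uu'/\lambda$. Thus $p'(y)^{\mathrm T}(z-y)\ge0$ implies $u(z)\le u(y)$, that is, $p(z)\ge p(y)$.

(c) By (6), $\Gamma(y)=1$ implies $p(y)=T$. As $\Gamma(0)=0$, continuity gives $\Gamma<1$ on $\gamma B$. The assertion follows because $\Gamma$ is positively homogeneous. □

Let $s^*(\lambda)$ be the least value of $s$ over all admissible pairs with a given $\lambda$. This is a nonincreasing function of $\lambda$. We compare it with

$$m(\lambda):=\max_{y\in B}\ -\tfrac12\big(y^{\mathrm T}Hy+\lambda(g^{\mathrm T}y)^2\big)\ \ge0 .$$

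**Theorem 3.2.** *For all $\lambda\ge0$,*

$$s^*(\lambda)\le\rho\,m(\lambda),\qquad s^*(0)\le h/2,\qquad s^*(0)\le s^*(\lambda)+\lambda G^2/2.\tag{8}$$

*An admissible pair $(\lambda,D)$ with $s\le\min\{s^*(\lambda)+\varepsilon,\ h/2\}$ can be computed in polynomial time.*

The first inequality is due to Nemirovski et al. [15]. We repeat their short argument.

**Proof.** Put $A:=-H-\lambda gg^{\mathrm T}$. By semidefinite duality, $2s^*(\lambda)=\operatorname{tr}(AY)$ for some $Y\succeq0$ with $Y_{ii}\le1$. Write $Y=WW^{\mathrm T}$ with $W^{\mathrm T}AW$ diagonal, and let $y=W\xi$ for a vector $\xi$ of independent random signs. Then $y^{\mathrm T}Ay=\operatorname{tr}(AY)$ for every outcome. By Hoeffding's inequality, $y_i^2\ge t$ has probability at most $2e^{-t/2}$. For each $t>\rho$, some outcome therefore lies in $\sqrt t\,B$. This proves the first inequality.

The second follows from the diagonally dominant choice $D_{ii}=\sum_j|H_{ij}|$. The third follows from $gg^{\mathrm T}\preceq G\operatorname{diag}(|g|)$, which is the Cauchy–Schwarz inequality.

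The ellipsoid method [9] solves the semidefinite program for $s^*(\lambda)$ approximately in polynomial time. Adding a small multiple of the identity to $D$ restores exact feasibility. We take the better of this matrix and the diagonally dominant choice. □

## 4. Estimates for the smallest error

Large values of $\lambda$ reduce the error, while Theorem 3.1 requires $T=1/(2\lambda)$ to exceed the values of $p$. The next theorem shows that $m(\lambda)$ is already controlled by $\delta_\kappa$ when $T$ is the maximum of $q$ on a smaller box. We write $M(\theta):=\max_{\theta B}q$, which is positive if $g\ne0$ and $\theta>0$.

**Theorem 4.1.** *Let $g\neq0$ and $0<\theta<\kappa$. Put $M:=M(\theta)$ and $\Delta:=\delta_\kappa/(\kappa-\theta)^2$. Then:*

(a) $m\big(1/(2M)\big)\le4\Delta$.

(b) $G^2/(4M)\le\max\{M/\theta^2,\ \Delta\}$.

(c) *For $0<\gamma<\theta$ and $\eta:=(1-\gamma/\theta)^2$, we have $M(\gamma)\le(1-\eta)M+\theta^2\Delta$.*

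**Proof.** (a) Let $z$ maximize $q$ on $\theta B$, and let $y\in B$. The first order optimality condition, applied to the points $\pm\theta y$, gives

$$\theta\,|q'(z)^{\mathrm T}y|\le q'(z)^{\mathrm T}z .$$

Hence there is a number $\tau$ with $|\tau|\le1/\theta$ such that $v:=y-\tau z$ satisfies $q'(z)^{\mathrm T}v=0$. Moreover, $v\in2B$. Using $v^{\mathrm T}Hz=-g^{\mathrm T}v$ and $z^{\mathrm T}Hz=2M-2g^{\mathrm T}z$, we obtain

$$y^{\mathrm T}Hy=v^{\mathrm T}Hv-2\tau g^{\mathrm T}y+2\tau^2M .$$

Consequently,

$$y^{\mathrm T}Hy+\frac{(g^{\mathrm T}y)^2}{2M}=v^{\mathrm T}Hv+\frac{(2\tau M-g^{\mathrm T}y)^2}{2M}\ \ge\ v^{\mathrm T}Hv .$$

The points $z\pm\frac12(\kappa-\theta)v$ belong to $\kappa B$. Thus (4) gives $-\frac12v^{\mathrm T}Hv\le4\Delta$, and (a) follows.

For the other two parts, consider $\varphi(t):=q(ty)=bt-at^2$ with $y\in B$. If $\varphi$ has a stationary point $t^*\in[0,\theta]$, then (4) with $z=t^*y$ and $v=(\kappa-\theta)y$ gives

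$$a\le\Delta.\tag{9}$$

(b) Take $y=\operatorname{sign}(g)$, so that $b=G$. If $\varphi'(\theta)\ge0$, then

$$M\ge\varphi(\theta)=\tfrac12\theta\,(G+\varphi'(\theta))\ge\tfrac12\theta G,$$

and so $G^2/(4M)\le M/\theta^2$. Otherwise $a>0$, and $\varphi$ attains its maximum $G^2/(4a)$ in $(0,\theta)$. Then $G^2/(4M)\le a\le\Delta$ by (9).

(c) Choose $y$ with $\varphi(\gamma)=M(\gamma)>0$. If $\varphi'(\theta)\ge0$, the identity

$$\varphi(\gamma)=(1-\eta)\varphi(\theta)-\varphi'(\theta)\,\gamma(\theta-\gamma)/\theta$$

gives $M(\gamma)\le(1-\eta)M$. If $\varphi'(\theta)<0$, then $\varphi'$ changes from positive to negative at some $t^*\in(0,\theta)$. In this case $M(\gamma)\le a(t^*)^2\le\theta^2\Delta$ by (9). □

A second estimate needs no dilation but has a remainder term. Let

$$m_\infty:=\max\{-\tfrac12v^{\mathrm T}Hv:\ v\in B,\ g^{\mathrm T}v=0\}.$$

Clearly $0\le m_\infty\le h/2$, and (4) with $z=0$ gives $m_\infty\le\delta_1$.

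**Theorem 4.2.** *If $g\ne0$ and $\lambda>0$, then*

$$m(\lambda)\le m_\infty+\frac{9h^2}{2\lambda G^2}.$$

**Proof.** For $y\in B$ put $z:=\operatorname{sign}(g)$, $\tau:=g^{\mathrm T}y/G\in[-1,1]$, and $v:=y-\tau z$. Then $g^{\mathrm T}v=0$ and $v\in(1+|\tau|)B$, so

$$-\tfrac12v^{\mathrm T}Hv\le(1+|\tau|)^2m_\infty\le m_\infty+\tfrac32|\tau|h .$$

Furthermore, $|y^{\mathrm T}Hy-v^{\mathrm T}Hv|=|\tau z^{\mathrm T}H(y+v)|\le3|\tau|h$. The expression maximized in $m(\lambda)$ is therefore at most $m_\infty+3|\tau|h-\frac12\lambda G^2\tau^2$. Maximizing over $\tau$ completes the proof. □

## 5. Quasiconvex lower bound functions

Computing $M(\theta)$ is NP-hard, so we try a short list of values for $T$. Fix $1\le\gamma<\kappa$, and put

$$\theta:=\frac{\gamma+\kappa}2,\qquad\eta:=\Big(1-\frac\gamma\theta\Big)^2=\Big(\frac{\kappa-\gamma}{\kappa+\gamma}\Big)^2,\qquad C(\gamma,\kappa):=\frac{56(\kappa+\gamma)^2}{(\kappa-\gamma)^4},$$

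$$T_j:=(1-\eta/2)^j\,(\kappa G+\kappa^2h),\qquad j=0,1,\dots$$

We use the value $\lambda=0$ and, if $g\ne0$, all values $\lambda=1/(2T_j)$ with $T_j\ge G/2$. There are $O(\log(2+h/G))$ of the latter, and each satisfies $\lambda G\le1$. For each value we compute an admissible pair by Theorem 3.2, with tolerance $\varepsilon':=\eta\varepsilon/3$. The resulting list $\mathcal L$ is obtained in polynomial time.

We call a pair *safe* if $p<T$ on $\gamma B$. The pair with $\lambda=0$ is always safe.

**Theorem 5.1.** (a) *The list $\mathcal L$ contains a safe pair with $s\le C(\gamma,\kappa)\rho\,\delta_\kappa+\varepsilon$.*

(b) *If $g\ne0$, the pair belonging to $T_0$ is safe and has $s\le\rho\,(m_\infty+18\kappa^2h^2/G)+\varepsilon$.*

**Proof.** (a) Put $\Delta:=\delta_\kappa/(\kappa-\theta)^2$ and $\bar s:=4\rho\Delta+\varepsilon'$. Since

$$\bar s+\frac{2(\bar s+\Delta)}\eta\le\frac{14\rho\Delta+3\varepsilon'}\eta=C(\gamma,\kappa)\rho\,\delta_\kappa+\varepsilon,$$

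it suffices to bound $s$ by the expression on the left.

If $g=0$, then (4) with $z=0$ gives $m(0)\le\delta_\kappa/\kappa^2\le\Delta$. The pair with $\lambda=0$ then has $s\le\bar s$.

Now let $g\ne0$ and $M:=M(\theta)$. By (8) and Theorem 4.1(a),

$$s^*\big(1/(2M)\big)+\varepsilon'\le\bar s.\tag{10}$$

Suppose first that $M\le2\theta^2(\bar s+\Delta)/\eta$. By (8), (10) and Theorem 4.1(b), the pair with $\lambda=0$ satisfies

$$s\le\bar s+\frac{G^2}{4M}\le\bar s+\frac{2(\bar s+\Delta)}\eta .$$

Suppose next that $M>2\theta^2(\bar s+\Delta)/\eta$. Then $M/\theta^2>\Delta$, and Theorem 4.1(b) yields $M\ge\theta G/2$. Also $M<T_0$. Let $j$ be the first index with $T_j\le M$. Because $1-\eta/2\ge\gamma/\theta$, we have

$$T_j>(1-\eta/2)M\ge G/2 .$$

Thus $T_j$ occurs in the list. Its pair has $s\le\bar s$, by (10) and the monotonicity of $s^*$. On $\gamma B$, Theorem 4.1(c) gives

$$p\le M(\gamma)+\gamma^2s\le(1-\eta)M+\theta^2(\Delta+\bar s)<(1-\eta/2)M<T_j .$$

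Hence this pair is safe.

(b) Since $s\le h/2$, we have $p\le\gamma G+\gamma^2h<T_0$ on $\gamma B$. If $h\le G$, then $T_0\le2\kappa^2G$, and the estimate follows from (8) and Theorem 4.2. If $h>G$, it follows from $s\le h/2\le h^2/G$. □

We can now prove our first main result. Its construction does not have to identify the safe pairs.

**Theorem 5.2.** *Fix $\kappa>1$. Under the assumptions of Section 2, one can compute in polynomial time a quasiconvex function $L$ on $X$, with $L\le Q\le f$, such that:*

(a) *$Q-L\le C(1,\kappa)\rho\,\delta_\kappa+\varepsilon$ on $X$, and hence $f-L\le C(1,\kappa)\rho\,\delta_\kappa+\varepsilon+\omega$.*

(b) *$L\ge J$ on $X$, and $L=Q$ at all vertices. In particular, $L(x(\sigma))=f(x(\sigma))$.*

(c) *If $Q$ is quasiconvex on $X$, then $L=Q$ on $X$.*

**Proof.** Form $\mathcal L$ with $\gamma=1$, and extend it as follows. If $H\succeq0$, add the pair $(0,0)$. Otherwise try to solve $Hz=-g$. If there is a solution with $g^{\mathrm T}z\ge G>0$, and the pair $(1/(g^{\mathrm T}z),0)$ is admissible, add this pair. The number $g^{\mathrm T}z$ is the same for all solutions.

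Let $L$ be the maximum of $J$ and of the functions

$$Q(c)+\min\{p(y),T\}-s,\qquad y=\operatorname{diag}(r)^{-1}(x-c),$$

over all pairs in the list. By Theorem 3.1(a) and (5), each of these is a quasiconvex lower bound function of $Q$. So is their maximum. A safe pair is not truncated on $B$, and so (a) follows from Theorem 5.1(a) and (1). The pair with $\lambda=0$ gives equality at the vertices, which proves (b).

For (c), let $\delta_1=0$. We may assume that $H$ is not positive semidefinite. Then $g\ne0$, since $m_\infty=0$. Apply Theorem 4.1(a) and (b) with $1$ in place of $\kappa$, and let $\theta\to1$. This gives

$$H+\frac{gg^{\mathrm T}}{2M(1)}\succeq0,\qquad M(1)\ge G/2 .$$

Let $\lambda\in(0,1/(2M(1))]$ be minimal with $P=H+\lambda gg^{\mathrm T}\succeq0$. If $g$ were orthogonal to the kernel of $P$, then $\lambda$ could be decreased. Hence some $z$ satisfies $Pz=0$ and $g^{\mathrm T}z=1/\lambda\ge G$. It follows that $Hz=-g$, so $(\lambda,0)$ is the pair that was added. For this pair, $p=q$, $s=0$ and $T\ge M(1)$. Therefore $L=Q$. □

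By (7), the level sets of $L$ have second-order cone representations of polynomial size. Part (c) replaces the sufficient conditions of [11, Theorems 5.1(b) and 5.2] by quasiconvexity itself.

The dilation can be removed if a longer description is accepted. We slice the box along one direction, as Vavasis [21] does in indefinite quadratic programming.

**Theorem 5.3.** *For every integer $N\ge1$ there is a quasiconvex function $L_N\le Q$ on $X$ with*

$$Q-L_N\le(1+\rho)\Big(\delta_1+\frac{3h}{2N}\Big)+\varepsilon .$$

*Each level set $\{L_N\le t\}$ is the convex hull of at most $N$ sets $\{x\in X_j:\varphi_j(x)\le t\}$. The polytopes $X_j$ and the convex quadratic functions $\varphi_j$ do not depend on $t$. They are computable in time polynomial in $N$, the input length and $\log(1/\varepsilon)$.*

**Proof.** We work on $B$. If $g=0$ or $h=0$, then $m(0)\le\delta_1$, and the convex function $p-s$ with $\lambda=0$ suffices.

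Otherwise take $\lambda:=3Nh/G^2$. Theorems 3.2 and 4.2 give an admissible pair with $s\le\rho(\delta_1+3h/(2N))+\varepsilon$. Put $t_j:=-G+2Gj/N$. On the slice $\{y\in B:t_{j-1}\le g^{\mathrm T}y\le t_j\}$ define

$$\varphi_j(y):=p(y)-s-\tfrac12\lambda\,(g^{\mathrm T}y-t_{j-1})(t_j-g^{\mathrm T}y).$$

Each $\varphi_j$ has the Hessian $P\succeq0$. Together they form a continuous function $\varphi$ with $0\le q-\varphi\le e$, where $e:=s+3h/(2N)$.

Let $L_N(y)$ be the least $t$ with $y\in\operatorname{conv}\{\varphi\le t\}$. The minimum exists by Carathéodory's theorem and compactness. Then $L_N$ has the stated level sets and is the largest quasiconvex lower bound function of $\varphi$. For every quasiconvex $\psi\le q$ we have $\psi-e\le\varphi$, and thus $L_N\ge\psi-e$. Hence $q-L_N\le\delta_1+e$. □

## 6. Pseudoconvex quadratic lower bound functions

The relaxations in [11] require a pseudoconvex objective. To select one function from $\mathcal L$, we have to verify the condition $V<1$ of Theorem 3.1(b).

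For $a=0$, the following result is Nesterov's $\pi/2$ theorem [16]. To keep the same constant in the presence of a linear term, we use conditioning in a semidefinite hierarchy, an idea of Barak et al. [6].

**Theorem 6.1.** *Fix $\gamma>\sqrt{\pi/2}$. Given a rational vector $a$ and a rational matrix $A\succeq0$, let*

$$V:=\max_{y\in B}\Big(a^{\mathrm T}y+\sqrt{y^{\mathrm T}Ay}\Big).$$

*A number $\widehat V$ with $V\le\widehat V\le\gamma V$ can be computed in polynomial time.*

**Proof.** Write $A=F^{\mathrm T}F$ with a rational $d\times n$ matrix $F$, whose columns are $F_i$. Such a matrix is obtained in polynomial time from symmetric Gaussian elimination, since a positive rational number is a sum of polynomially many rational squares by binary expansion. Then

$$V=\max_{\|u\|\le1}\sum_i|a_i+F_i^{\mathrm T}u| .$$

Comparing $u$ with $-u$ and using the triangle inequality, we get for all $u\in\mathbb R^d$

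$$\sum_i|F_i^{\mathrm T}u|\le V\|u\|,\qquad\sum_i|a_i+F_i^{\mathrm T}u|\le V\max\{1,\|u\|\}.\tag{11}$$

*The relaxation.* Fix an integer $k\ge2$. Let $\chi$ range over the assignments of signs to at most $k$ of the indices $1,\dots,n$, and let $|\chi|$ be the number of assigned indices. Introduce symmetric matrices of order $d+1$ with

$$Z^\chi=\begin{pmatrix}\mu^\chi&(z^\chi)^{\mathrm T}\\ z^\chi&W^\chi\end{pmatrix}\succeq0,\qquad\operatorname{tr}W^\chi\le\mu^\chi,\qquad\mu^\emptyset=1 .$$

Write $\chi i\pm$ for the extension of $\chi$ that gives the index $i$ the sign $\pm$. A contradictory extension carries the zero matrix. For $|\chi|<k$ and all $i$ we require $Z^\chi=Z^{\chi i+}+Z^{\chi i-}$, and we define

$$\Psi(\chi):=\sum_i\sum_\pm\pm\big(a_i\mu^{\chi i\pm}+F_i^{\mathrm T}z^{\chi i\pm}\big).$$

The order of two extensions is immaterial. Therefore

$$\Psi(\chi)=\Psi(\chi j+)+\Psi(\chi j-)\qquad\text{for }|\chi|\le k-2\text{ and all }j.\tag{12}$$

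Let $V_k$ be the maximum of $\Psi(\emptyset)$. Given a sign vector $y$ and $\|u\|\le1$, we may set $Z^\chi=\binom1u\binom1u^{\mathrm T}$ if $y$ extends $\chi$, and $Z^\chi=0$ otherwise. This shows $V\le V_k$. We shall prove

$$V_k\le\big(\sqrt{\pi/2}+3k^{-1/6}\big)V.\tag{13}$$

*A bound for one assignment.* Take an optimal solution, and note that $\mu^\chi=0$ forces $Z^\chi=0$. For $\mu^\chi>0$ put

$$u=u(\chi):=z^\chi/\mu^\chi,\qquad R:=W^\chi/\mu^\chi-uu^{\mathrm T}\succeq0 .$$

Then $\|u\|^2+\operatorname{tr}R\le1$. For $|\chi|<k$ put $t_{i\pm}:=\mu^{\chi i\pm}/\mu^\chi$ and $v_{i\pm}:=u(\chi i\pm)-u$, omitting terms of weight zero. The constraints imply

$$\sum_\pm t_{i\pm}=1,\qquad\sum_\pm t_{i\pm}v_{i\pm}=0,\qquad\sum_\pm t_{i\pm}v_{i\pm}v_{i\pm}^{\mathrm T}\preceq R.\tag{14}$$

Let $v_i:=\sum_\pm\pm t_{i\pm}v_{i\pm}$, $e(\chi):=\max_i\|v_i\|$ and $\beta_i:=a_i+F_i^{\mathrm T}u$.

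Put $\zeta:=k^{-1/3}$. Let $\Pi$ project onto the span of the eigenvectors of $R$ with eigenvalues above $\zeta$, and let $R_0:=(I-\Pi)R$. There are at most $1/\zeta$ such orthonormal eigenvectors. Applying (11) to each of them gives

$$\sum_iF_i^{\mathrm T}\Pi v_i\le Ve(\chi)/\zeta .$$

By the Cauchy–Schwarz inequality and (14),

$$\begin{aligned}\frac{\Psi(\chi)}{\mu^\chi}&=\sum_iF_i^{\mathrm T}\Pi v_i+\sum_i\sum_\pm\pm t_{i\pm}\big(\beta_i+F_i^{\mathrm T}(I-\Pi)v_{i\pm}\big)\\&\le\frac{Ve(\chi)}\zeta+\sum_i\sqrt{\beta_i^2+F_i^{\mathrm T}R_0F_i}.\end{aligned}\tag{15}$$

Let $\xi,\xi'$ be independent standard normal variables with distribution function $\Phi$. For $b>0$, the function $t\mapsto\mathbb E|\sqrt t+b\xi|$ is concave on $[0,\infty)$, because its derivative $(2\Phi(\sqrt t/b)-1)/(2\sqrt t)$ decreases. Jensen's inequality gives

$$\mathbb E|\beta+b\xi|\ge\mathbb E|\beta\xi'+b\xi|=\sqrt{2/\pi}\,\sqrt{\beta^2+b^2},$$

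which also holds for $b=0$.

Now let $U$ be normal with mean $u$ and covariance $R_0$. By the last inequality and (11), the final sum in (15) is at most $\sqrt{\pi/2}\,V\,\mathbb E\max\{1,\|U\|\}$. We have $\mathbb E\|U\|^2\le1$, and $\|U\|^2$ has variance $2\operatorname{tr}R_0^2+4u^{\mathrm T}R_0u\le4\zeta$. Hence

$$\mathbb E\max\{1,\|U\|\}\le1+\tfrac12\,\mathbb E\big|\|U\|^2-\mathbb E\|U\|^2\big|\le1+\sqrt\zeta .$$

We conclude that

$$\Psi(\chi)/\mu^\chi\le V\big(e(\chi)/\zeta+\sqrt{\pi/2}\,(1+\sqrt\zeta)\big).\tag{16}$$

*Conditioning.* Start from $\chi_0=\emptyset$. Given $\chi_l$ with $l<k$, choose an index $i$ attaining $e(\chi_l)$, and let $\chi_{l+1}=\chi_li\pm$ with probability $t_{i\pm}$. By (12), the expectation of $\Psi(\chi_l)/\mu^{\chi_l}$ equals $V_k$ for every $l<k$.

By (14), the conditional expected increase of $\|u\|^2$ in one step is

$$\sum_\pm t_{i\pm}\|v_{i\pm}\|^2\ge e(\chi_l)^2 .$$

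Since $\|u\|^2\le1$ throughout, some $l<k$ satisfies $\mathbb E\,e(\chi_l)\le k^{-1/2}$. Taking expectations in (16) at this $l$ proves (13).

*Computation.* Choose $k$ so that the factor in (13) is smaller than $\gamma$. The semidefinite program has polynomial size, and its variables lie in $[-1,1]$. The point $Z^\chi=2^{-|\chi|}\operatorname{diag}(1,I/(2d))$ satisfies all its equations, and all its inequalities strictly. The ellipsoid method [9] therefore computes an upper bound for $V_k$ within any tolerance in polynomial time. Unless $a=0$ and $F=0$, which is trivial, the largest absolute entry of $a$ and $F$ is a positive lower bound for $V$. So a tolerance of polynomial length suffices. □

Our second main result follows.

**Theorem 6.2.** *Fix $\sqrt{\pi/2}<\gamma<\kappa$. Under the assumptions of Section 2, one can compute in polynomial time numbers $\alpha_i\ge0$ such that*

$$\ell(x):=Q(x)-\sum_{i=1}^n\alpha_i(x_i-\underline x_i)(\overline x_i-x_i)\tag{17}$$

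*is pseudoconvex on an open convex set containing $X$. On $X$ it satisfies $\ell\le Q\le f$, and $\ell(x(\sigma))=f(x(\sigma))$. Its error $E:=\max_X(Q-\ell)=\sum_i\alpha_ir_i^2$ obeys the following bounds:*

(a) $E\le C(\gamma,\kappa)\rho\,\delta_\kappa+\varepsilon$.

(b) *If $g\neq0$, then $E\le\rho\,(m_\infty+18\kappa^2h^2/G)+\varepsilon$, where $m_\infty\le\delta_1$.*

(c) $E\le\min\{s^*(0)+\varepsilon,\ h/2\}$.

**Proof.** Form the list $\mathcal L$. For each pair with $\lambda>0$, apply Theorem 6.1 to $a=\lambda g$ and $A=\lambda P$. Accept a pair if $\lambda=0$ or $\widehat V<1$.

Every accepted pair has a pseudoconvex function $p$, by convexity or by Theorem 3.1(b). Every safe pair is accepted, by Theorem 3.1(c). Choose the accepted pair with the least $s$, and put $\alpha_i:=D_{ii}/(2r_i^2)$. Then $E=s$ by (5). Parts (a) and (b) follow from Theorem 5.1, and part (c) from the pair with $\lambda=0$. □

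By (c), the error with respect to $Q$ never exceeds that of $J$. Up to $\varepsilon$, it also never exceeds that of the best convex function of the $\alpha$BB form (17). Parts (b) and (c) use only the two pairs with $\lambda=0$ and $T=T_0$. Both are known to be safe, so these two bounds need no test.

Next we let the boxes shrink. Put $w:=\max_ir_i$. The constants in the $O$-terms below do not depend on the box.

**Theorem 6.3.** *Let $f''$ be Lipschitz continuous on an open set $S$. Consider boxes with $\kappa X\subseteq S$ and $w\to0$, and suppose that $\overline H-\underline H=O(w)$ and $\varepsilon\le w^3$. Then the function $\ell$ of Theorem 6.2 has the following properties.*

(a) *We have $\max_X(f-\ell)\le C(\gamma,\kappa)\rho\,\delta(f;\kappa X)+O(w^3)$. In particular, the error is $O(w^3)$ if $f$ is quasiconvex on $\kappa X$. The same holds for the function $L$ of Theorem 5.2, with $\gamma=1$ and any $\kappa>1$.*

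(b) *Suppose that all boxes contain a fixed point $x^*$ with $f'(x^*)\neq0$, and that $w/\min_ir_i$ is bounded. Then*

$$\max_X(f-\ell)\le\rho\,\delta(f;X)+O(w^3).$$

(c) *In the situation of* (b), *the error is $O(w^3)$ if $f''(x^*)$ is positive semidefinite on the hyperplane orthogonal to $f'(x^*)$. Otherwise no quasiconvex lower bound functions have error $o(w^2)$.*

**Proof.** On $\kappa X$ we have $f''-\underline H(\sigma)=O(w)$, and thus $f-Q=O(w^3)$. Part (a) follows from (2) and Theorems 6.2(a) and 5.2(a).

In the situation of (b), we have $Q'(c)=f'(x^*)+O(w)$ and $\underline H(\sigma)=f''(x^*)+O(w)$. Hence $G$ is at least a positive multiple of $w$, while $h=O(w^2)$. So $h^2/G=O(w^3)$, and (b) follows from Theorem 6.2(b) and (2).

For (c), observe that $m_\infty$ is the maximum of $-\frac12v^{\mathrm T}\underline H(\sigma)v$ subject to $|v|\le r$ and $Q'(c)^{\mathrm T}v=0$. Consider the hyperplanes orthogonal to $Q'(c)$ and to $f'(x^*)$. A vector of length $O(w)$ in one of them is within $O(w^2)$ of the other. In the semidefinite case this gives $m_\infty=O(w^3)$, and Theorem 6.2(b) applies. In the other case $m_\infty$ is at least a positive multiple of $w^2$ for small $w$, and $\delta(f;X)\ge m_\infty-\omega$. □

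A convex lower bound function has error at least $f(c)-\frac12(f(c+v)+f(c-v))$ for all $|v|\le r$. On the boxes of part (b), this is at least a positive multiple of $w^2$ for a suitable $v$ as soon as $f''(x^*)$ has any negative eigenvalue. If the semidefiniteness condition of (c) also holds, then $\ell$ gains a full order over the convex envelope.

**Example 6.1.** Let $f(x)=x_1(1+x_2)$ on $X=[-w,w]^2$ with $0<w<1/2$. With the exact Hessian we have $Q=f$ and $q(y)=wy_1+w^2y_1y_2$.

The function $f$ takes the value $w(1-w)$ at both $(w,-w)$ and $\big(w(1-w)/(1+w),\,w\big)$. At their midpoint it takes the value $w/(1+w)$. By (3),

$$\delta(f;X)\ge\frac{w^3}{1+w}.$$

In particular $Q$ is not quasiconvex, and no test can certify it. The vector $v=(w,-w)$ shows that every convex lower bound function, including $J$, has error at least $w^2$.

The pair $\lambda=1/(4w)$, $D=\operatorname{diag}(0,4w^3)$ is admissible, and $p\le w+w^2+2w^3<2w=T$ on $B$. By Theorem 3.1,

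$$x_1(1+x_2)-2w\,(w^2-x_2^2)$$

is a pseudoconvex lower bound function of $f$. Its error $2w^3$ is within the factor $2(1+w)$ of the optimum.

## 7. Complexity bounds

Convexity of a quadratic function on a box, and quasiconvexity on all of $\mathbb R^n$, can be decided in polynomial time [2,3]. Quasiconvexity on a box turns out to be harder. We use two known results.

Briët et al. [8, Theorem 1.3] showed that the constant in Nesterov's theorem is optimal. In gap form, let $0<b_1<b_2$ be fixed with $b_2/b_1<\sqrt{\pi/2}$. Given a rational matrix $A\succeq0$, it is NP-hard to distinguish whether $\nu(A):=\max_B\sqrt{y^{\mathrm T}Ay}$ is at most $b_1$ or at least $b_2$.

Arora et al. [4] considered $\max\{y^{\mathrm T}Ay:y\in\{-1,1\}^n\}$ for matrices with zero diagonal. For some constant $\tau_0>0$, approximating this value within a factor $o(\log^{\tau_0}n)$ is quasi-NP-hard, that is, NP-hard under quasipolynomial time reductions.

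**Theorem 7.1.** *Fix $\kappa\ge1$, and let $\tilde\rho$ be a positive function of the dimension. The input consists of a rational quadratic function $q$ and a tolerance $\varepsilon$. Put $E^*:=\tilde\rho\,\delta(q;\kappa B)+\varepsilon$.*

(a) *If $\kappa<\sqrt{\pi/2}$, it is NP-hard to compute a quasiconvex quadratic lower bound function of $q$ on $B$ with error at most $E^*$. It is also NP-hard to compute any number between $\delta(q;B)$ and $E^*$.*

(b) *If $\tilde\rho=o(\log^{\tau_0}n)$, it is quasi-NP-hard to compute the value at $0$ of any quasiconvex lower bound function of $q$ on $B$ with error at most $E^*$.*

In (a), the hardness holds even if a quadratic lower bound function is only required to meet the error bound when $\delta(q;\kappa B)=0$. In that case $q$ itself is a solution.

**Proof.** (a) Choose a rational $\beta\in(0,1/\kappa)$ so small that $b_1:=(1-\beta\kappa)/\kappa$ and $b_2:=1+2\beta$ satisfy $b_2/b_1<\sqrt{\pi/2}$. For $A\succeq0$ of order $n$, consider

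$$q(y,t):=y^{\mathrm T}Ay-(1+\beta t)^2\qquad\text{on }B':=[-1,1]^{n+1}.$$

If $\nu(A)\le b_1$, then $\sqrt{y^{\mathrm T}Ay}\le1+\beta t$ on $\kappa B'$. Thus $q\le0$ there, and the level set $\{q\le-\tau^2\}$ is given by the convex constraint $\sqrt{y^{\mathrm T}Ay+\tau^2}\le1+\beta t$. Hence $\delta(q;\kappa B')=0$.

If $\nu(A)\ge b_2$, there is a vector $y_0$ with $y_0^{\mathrm T}Ay_0=1$ and $b_2y_0\in[-1,1]^n$. The points

$$\big((1+\beta+\tau)y_0,\ (1+\beta)\tau/\beta\big),\qquad|\tau|\le\beta/2,$$

form a segment in $B'$ on which $q=(2\beta+\beta^2)(1-\tau^2)$. By (3), $\delta(q;B')\ge\beta^3/2$.

Take $\varepsilon:=\beta^3/(4(n+2)^2)$. A number between $\delta(q;B')$ and $E^*$ distinguishes the two cases.

Now let $\ell$ be a quadratic function as in the statement. In the first case, $0\le q-\ell\le\varepsilon$ on $B'$. Central differences then show that each of the at most $(n+2)^2$ coefficients of $q-\ell$ has absolute value at most $\varepsilon$. In the second case, the absolute values of these coefficients sum to at least $\max_{B'}(q-\ell)\ge\beta^3/2$. So $\ell$ also distinguishes the two cases.

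(b) Let $A\ne0$ be symmetric with zero diagonal. Put $q(y):=-y^{\mathrm T}Ay$ and $M:=\max_By^{\mathrm T}Ay$. This maximum is attained at a vertex. Fixing two signs and averaging over the others gives $M\ge\max_{i,j}|A_{ij}|$, so we may choose $\varepsilon\le M$.

Let $Y,Y'$ be independent, identically distributed random vectors in $\kappa B$ with mean $x$. Then

$$q(x)-\mathbb E\,q(Y)=\tfrac12\,\mathbb E\,(Y-Y')^{\mathrm T}A(Y-Y')\le2\kappa^2M .$$

Thus the convex envelope on $\kappa B$ has error at most $2\kappa^2M$, and $\delta(q;\kappa B)\le2\kappa^2M$.

Since $q$ is even, every quasiconvex $\ell\le q$ satisfies $\ell(0)\le-M$. If $\ell$ has error at most $E^*$, it follows that

$$M\le-\ell(0)\le(2\kappa^2\tilde\rho+1)M .$$

The result of [4] completes the proof. □

The proof of (a) also shows that it is co-NP-hard to decide whether a quadratic function is quasiconvex on a box. There is no conflict with Theorem 5.2, since $L$ need not be quadratic and its error is not computed.

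## 8. Conclusions

The data of Jansson's second order theorem suffice to compute quasiconvex lower bound functions whose error is, up to a tolerance, within a logarithmic factor of the optimum on a slightly larger box. For a single pseudoconvex quadratic function, the dilation needed in polynomial time has the threshold $\sqrt{\pi/2}$, unless P = NP. Applying the constructions to $-f$ gives quasiconcave and pseudoconcave upper bound functions, so they can be used in the relaxations of [11].

We do not know whether Theorem 5.2 holds for $\kappa=1$ in time polynomial in $\log(1/\varepsilon)$. Theorem 7.1(b) excludes a constant factor under its complexity assumption, but it does not match the factor $\log n$. Finally, the test of Theorem 6.1 has a large exponent and is of theoretical interest. The bounds (b) and (c) of Theorem 6.2 require only two semidefinite programs of order $n$; we have not tested them in a branch and bound code.

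## References

[1] C.S. Adjiman, S. Dallwig, C.A. Floudas, A. Neumaier, A global optimization method, αBB, for general twice-differentiable constrained NLPs. I. Theoretical advances, Comput. Chem. Eng. 22 (1998) 1137–1158.

[2] A.A. Ahmadi, G. Hall, On the complexity of detecting convexity over a box, Math. Program. 182 (2020) 429–443.

[3] A.A. Ahmadi, A. Olshevsky, P.A. Parrilo, J.N. Tsitsiklis, NP-hardness of deciding convexity of quartic polynomials and related problems, Math. Program. 137 (2013) 453–476.

[4] S. Arora, E. Berger, E. Hazan, G. Kindler, M. Safra, On non-approximability for quadratic programs, in: Proc. 46th IEEE Symposium on Foundations of Computer Science, 2005.

[5] M. Avriel, W.E. Diewert, S. Schaible, I. Zang, Generalized Concavity, Plenum Press, New York, 1988.

[6] B. Barak, P. Raghavendra, D. Steurer, Rounding semidefinite programming hierarchies via global correlation, in: Proc. 52nd IEEE Symposium on Foundations of Computer Science, 2011.

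[7] A. Bompadre, A. Mitsos, Convergence rate of McCormick relaxations, J. Global Optim. 52 (2012) 1–28.

[8] J. Briët, O. Regev, R. Saket, Tight hardness of the non-commutative Grothendieck problem, in: Proc. 56th IEEE Symposium on Foundations of Computer Science, 2015; arXiv:1412.4413.

[9] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

[10] M. Hladík, Testing pseudoconvexity via interval computation, J. Global Optim. 71 (2018) 443–455.

[11] C. Jansson, Quasiconvex relaxations based on interval arithmetic, Linear Algebra Appl. 324 (2001) 27–53.

[12] A. Khajavirad, J.J. Michalek, N.V. Sahinidis, Relaxations of factorable functions with convex-transformable intermediates, Math. Program. 144 (2014) 107–140.

[13] K. Kumar, I. Bajaj, A cubic underestimator for deterministic global optimization, arXiv:2610.33836, 2026.

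[14] P. Mereau, J.-G. Paquet, Second order conditions for pseudo-convex functions, SIAM J. Appl. Math. 27 (1974) 131–137.

[15] A. Nemirovski, C. Roos, T. Terlaky, On maximization of quadratic form over intersection of ellipsoids with common center, Math. Program. 86 (1999) 463–473.

[16] Yu. Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, Optim. Methods Softw. 9 (1998) 141–160.

[17] C.J. Nohra, A.U. Raghunathan, N.V. Sahinidis, SDP-quality bounds via convex quadratic relaxations for global optimization of mixed-integer quadratic programs, arXiv:2106.13721, 2021.

[18] A. Santana, S.S. Dey, The convex hull of a quadratic constraint over a polytope, SIAM J. Optim. 30 (2020) 2983–2997.

[19] S. Schaible, Quasiconvex, pseudoconvex, and strictly pseudoconvex quadratic functions, J. Optim. Theory Appl. 35 (1981) 303–338.

[20] A. Skjäl, T. Westerlund, New methods for calculating αBB-type underestimators, J. Global Optim. 58 (2014) 411–427.

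[21] S.A. Vavasis, Approximation algorithms for indefinite quadratic programming, Math. Program. 57 (1992) 279–311.
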